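# The One-Pass Space Complexity of Weighted Cosine Similarity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kutzkov, Ahmed and Nikitaki estimate the cosine similarity of two users with additive error $\varepsilon$ from a stream in which each user rates each of $n$ items at most once. For integer ratings of magnitude at most $r$, their algorithm takes $O(\varepsilon^{-2}\log(nr))$ bits per user. We determine the memory that this problem requires. For failure probability $\delta\le1/3$, it is
$$\Theta\big(\varepsilon^{-2}\log(1/\delta)\,\log\log(4+\min\{r,1/\varepsilon\})+\log n\big)$$
bits, provided that $\varepsilon\le 1/32$, $r\le n^{O(1)}$, and $n$ exceeds a fixed polynomial in $\varepsilon^{-1}\log(1/\delta)$.

At constant failure probability, a finished sketch of $O(\varepsilon^{-2})$ bits is known to suffice. Our lower bound shows that for an unbounded rating scale no such sketch can be built in one pass within comparable memory. For $r\ge1/\varepsilon$ and constant $\delta$, we attain the optimal space with constant update time. For $r\ge1/\varepsilon$ we also obtain the optimal leading term for Pearson correlation.

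**Keywords:** Cosine similarity; Pearson correlation; Sketching; Streaming algorithms; Lower bounds

## 1. INTRODUCTION

A recommender system that compares users by their ratings may be unable to store those ratings. It can instead keep a small summary for each user and update it as ratings arrive. Every summary must remain open to updates, so the relevant cost is the memory it occupies during the stream.

Kutzkov, Ahmed and Nikitaki [16, Theorems 1 and 2] showed that $O(\varepsilon^{-2})$ counters per user suffice for cosine similarity and Pearson correlation. Each counter has $O(\log(nr))$ bits. We show how far this cost per counter can be reduced in their model. The answer does not depend on $n$, but it is not a constant.

**Related work.**
The algorithms of [16] use AMS sketching and Count-Sketch [3, 9]. Bessa et al. [4] and Daliri et al. [10] use coordinated sampling with probabilities proportional to squared entries. They obtain a smaller error when the supports overlap little, and they store $O(\varepsilon^{-2})$ identifiers and values. Hashing the identifiers and rounding the values in the routine way still leaves order $\log(1/\varepsilon)$ bits per sample.

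If a vector is available in full, the signs of $O(\varepsilon^{-2}\log(1/\delta))$ shared random projections form a sufficient sketch [8]; see also [2]. The lower bounds for our problem of which we are aware come from one-way communication [13, 19]. They therefore cannot exceed this order, apart from an additive $\log n$.

For counting distinct elements, $O(\varepsilon^{-2}\log(1/\delta)+\log n)$ bits suffice even during the stream, by results of Kane, Nelson and Woodruff [14] and Błasiok [5]. In contrast, relative approximation of the second moment under repeated updates needs an additional logarithmic factor [7, 15]. Swartworth, Woodruff and Zhou [18] study its high-probability version and give a subsampling algorithm for bounded frequencies. Those lower bounds do not apply to additive cosine estimation with one update per entry.

**Our contribution.**
Let $\lambda=\log\log(4+\min\{r,1/\varepsilon\})$. All results are for $\varepsilon\le1/32$ and for streams with at most one integer rating per user and item.

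- Cosine similarity can be estimated with $O(\varepsilon^{-2}\lambda\log(1/\delta)+\log(nr))$ bits, including the random seeds. For constant $\delta$, constant worst-case update time is possible with $O(\varepsilon^{-2}\log\log(1/\varepsilon)+\log(nr))$ bits (Theorem 1).
- For constant $\delta$, Pearson correlation can be estimated with $O(\varepsilon^{-2}\log\log(1/\varepsilon)+\log(nr)\log\log(nr))$ bits (Theorem 2).
- If $n\ge C\varepsilon^{-8}\log^2(1/\delta)$, every one-pass algorithm for cosine similarity needs $\Omega(\varepsilon^{-2}\lambda\log(1/\delta))$ bits, even with free randomness. The same holds for Pearson correlation when $r\ge3$ (Theorem 3).

**Organization of the paper.**
Section 2 fixes the model. Section 3 gives the algorithms and their analysis. Section 4 proves the lower bound, and Section 5 lists what remains open.

## 2. PRELIMINARIES

**Notation.**
User $u$ rates a set $I_u\subseteq[n]$ of items and is identified with the vector of these ratings, which is zero outside $I_u$. We write $\|u\|$ for the 2-norm and $u\cdot v$ for the inner product. The logarithm $\log$ is binary. We put $\lg x=\lfloor\log|x|\rfloor$ and $x^+=\max\{x,0\}$. Entropy $\mathbf H$, mutual information $\mathbf I$ and Kullback–Leibler divergence are measured in nats. Throughout, $\varepsilon\le1/32$, $\delta\le1/3$, $n\ge4$ and $W=\log(nr/\varepsilon)$.

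**Similarity measures.**
The cosine similarity is $\cos(u,v)=u\cdot v/(\|u\|\|v\|)$. Let $\bar u$ be obtained by subtracting the mean rating of $u$ from the entries in $I_u$. As in [16], the Pearson correlation is $\rho(u,v)=\cos(\bar u,\bar v)$. We assume that the denominators are nonzero.

**Hashing and probability.**
Running times refer to a RAM with $O(W)$-bit words. Arithmetic, drawing a random integer from a given range, and evaluating a 4-wise independent hash function take constant time.

We use one published fact about expanders. For even $b$ there is a constant-degree expander on $\{0,1\}^b$ whose neighbors are computable in $O(b)$ bits [11]. For any $f:\{0,1\}^b\to[0,1]$, the average of $f$ along a $t$-step random walk with uniform start exceeds the mean of $f$ by a given positive constant with probability $e^{-\Omega(t)}$ [12].

**Problem statement.**
The stream consists of triples $(u,i,u_i)$ with integers $|u_i|\le r$. Their order is arbitrary but independent of the algorithm's random choices. As in the problem statement of [16], each pair $(u,i)$ occurs at most once. After one pass we are given two distinct users. We must return an *$\varepsilon$-approximation* of their similarity, meaning a value with additive error at most $\varepsilon$, with probability at least $1-\delta$. Space is counted in bits per user. It includes stored random bits unless stated otherwise.

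## 3. WEIGHTED SIMILARITY ESTIMATION IN SMALL SPACE

We start from the threshold sampling of [10], which keeps an entry with probability roughly proportional to its square. Three known devices shorten the samples: short hashes replace identifiers [17], sampling levels are stored relative to a common base [14], and values are rounded at random.

Short hashes create false matches, and these can receive large weights in the estimator. We show that each possible ratio between the sampling probabilities of two entries adds a bounded amount of variance, regardless of the size of the ratio. Only $O(1+\log\min\{r,1/\varepsilon\})$ ratios matter. Enlarging the hash range by this factor compensates for all of them and costs $O(\lambda)$ bits per sample.

### 3.1 Algorithm

Let $k=2^\Lambda$ and $Q$ be powers of two. All users share three independently chosen functions:

- a pairwise independent $h:[n]\to[Q]$;
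- a 4-wise independent $s:[n]\to\{-1,1\}$;
- a pairwise independent $z:[n]\to\{0,\dots,z_{\max}\}$ with $\Pr[z(i)\ge a]=4^{-a}$ for integers $0\le a\le z_{\max}$.

The function $z$ counts the leading zero digits of a hash value written in base 4. We take $z_{\max}=O(W)$ large enough to exceed all the numbers $a_i,b_i$ defined below.

Each user has a *budget* $B_u$. It is nondecreasing, does not depend on the random choices, and is at least the sum of the squared entries received so far, including the current one. For cosine similarity it equals this sum. The *scale* $d_u$ is the least integer with $k4^{d_u}\ge B_u$.

Records are kept in tables $H_u[d,e]$, where $e\ge0$. A table is *live* if $d\le d_u\le d+e$, and it is discarded once $d_u>d+e$. Its capacity is $256k2^{-e}$ records. Figure 1 gives the pseudocode, in which $\mathcal D$ is a set of integers chosen in the analysis.

```
Update(u, i, x)                  // x ≠ 0; B_u and d_u already updated
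1: e = lg x + z(i) − d_u
2: if e < 0 then return
3: q = x·2^(z(i) − d_u), rounded without bias to an adjacent integer
4: append (h(i), min{z(i), e}, s(i)·q) to H_u[d_u, e] if capacity allows

EstimateInnerProduct(u, v, D)
1: for each record (key, c0, w) in a live table H_u[d, e] do
2:     c = min{c0, d + e − d_u};   y = w·2^(d − c)
3: compute (c', y') in the same way for each live record of v
4: return the sum of y·y'·2^|c − c'| over all pairs of records,
   one from each user, with equal keys and c − c' in D
```

**Figure 1:** The sketch and its estimator. Each rounding uses fresh randomness.

### 3.2 Theoretical analysis

From now on $B_u,B_v,d_u,d_v$ denote final values. For nonzero entries put
$$a_i=(d_u-\lg u_i)^+,\qquad b_i=(d_v-\lg v_i)^+.$$
The next two lemmas allow entries and budgets to be rationals of $O(W)$ bits, which we need for Pearson correlation.

**Lemma 1.** *Suppose that the fixed set $\mathcal D$ contains every difference $b_i-a_i$ of magnitude at most $\Lambda$, and that $Q\ge k|\mathcal D|$. Let $Z$ be the estimate obtained with unlimited capacities. Then*
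$$\mathbf E(Z-u\cdot v)^2\le180B_uB_v/k.$$
*For each sketch, the probability that some table live at the end has lost a record for lack of capacity is at most $1/64$.*

*Proof.* The entries received at scale $d$ have squares summing to at most $k4^d$. Such an entry $x$ is sent to $H_u[d,e]$ with probability at most $x^24^{-d-e}$. The expected load of this table is thus at most $k4^{-e}$. By Markov's inequality it overflows with probability at most $2^{-e}/256$. There are $e+1$ live tables for each $e$, and $\sum_e(e+1)2^{-e}=4$. This proves the second claim.

Put $\Delta_u=2^{d_u}$, so that $B_u/k\le\Delta_u^2<4B_u/k$, and define $\Delta_v$ likewise. Entry $u_i$ has a live record exactly when $z(i)\ge a_i$. If the record was made at scale $d$, let $\hat u_i=q2^{d-z(i)}$. Given the hash functions,
$$\mathbf E\hat u_i=u_i,\qquad|\hat u_i-u_i|\le\Delta_u,\qquad|\hat u_i|\le2^{1+\lg u_i}\le2|u_i|.$$
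The estimator decodes the record as
$$c_i=z(i)-a_i,\qquad y_i=s(i)\hat u_i2^{a_i}.$$
The same statements hold for $v$.

*True matches.* Let $Z_i$ be the contribution of the two records of a common item $i$. Here $c_i-c'_i=b_i-a_i$. If this number is outside $\mathcal D$, then $Z_i=0$. Otherwise, with $t=\max\{a_i,b_i\}$,
$$Z_i=\hat u_i\hat v_i\,4^t\,\mathbf 1\{z(i)\ge t\},\qquad\mathbf EZ_i=u_iv_i.$$
If $t=a_i>0$, then $\hat u_i^24^t\le4\Delta_u^2$, and so $\mathbf EZ_i^2\le16\Delta_u^2v_i^2$. The case $t=b_i>0$ is symmetric. If $t=0$, then $|Z_i-u_iv_i|\le2\Delta_u|v_i|+\Delta_v|u_i|$. In all cases
$$\mathbf V[Z_i]\le16(\Delta_u^2v_i^2+\Delta_v^2u_i^2).$$
The $Z_i$ are pairwise independent, so their sum has variance at most $128B_uB_v/k$.

*Omitted items.* If $b_i>a_i+\Lambda$, then
$$|v_i|<2^{1-b_i}\Delta_v\le\frac{2^{-a_i}\Delta_v}{k}\le\frac{|u_i|\Delta_v}{k\Delta_u}.$$
The sum of $|u_iv_i|$ over these items is at most $2\sqrt{B_uB_v}/k$. The case $a_i>b_i+\Lambda$ is symmetric. Hence the squared bias is at most $16B_uB_v/k^2$.

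*False matches.* Their contribution has the form $\sum_{i\ne j}s(i)s(j)A_{ij}$, where the $A_{ij}$ and the $Z_i$ do not depend on $s$. It has mean zero and is uncorrelated with $\sum_iZ_i$. By 4-wise independence its second moment is at most $2\sum_{i\ne j}\mathbf EA_{ij}^2$.

For $i\ne j$ and $c,c'\ge0$, we have $\Pr[c_i=c,\ c'_j=c']\le4^{-a_i-c-b_j-c'}$. Therefore
$$\mathbf EA_{ij}^2\le\frac{16u_i^2v_j^2}{Q}\sum_{\substack{c,c'\ge0\\c-c'\in\mathcal D}}16^{-\min\{c,c'\}}=\frac{256}{15}\cdot\frac{|\mathcal D|}{Q}\,u_i^2v_j^2.$$
False matches add at most $35B_uB_v/k$ to the variance. Summing the three bounds proves the lemma. □

**Lemma 2.** *(a) For $Q\ge k$, the live tables can be maintained in $O(k\log(2Q/k))$ bits, given $O(W)$ bits of working space.*

*(b) For $Q=O(k\Lambda)$, they can be maintained in $O(k\log\Lambda+W)$ bits with constant worst-case time per entry, after initialization.*

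*Proof.* Only exponents $e\le\Lambda+8$ have room for a record. For each of them reserve $e+1$ slots of capacity $m_e=256k2^{-e}$, and put $H_u[d,e]$ in slot $d\bmod(e+1)$. Any previous occupant of that slot is no longer live. Apart from its key, a record takes $O(e+1)$ bits.

(a) Keep each table sorted by key, and encode a gap $g$ between consecutive keys in $O(\log(2+g))$ bits. Insert by shifting. By concavity, a table takes $O(m_e(e+\log(2Q/k)))$ bits. Summing over the slots gives the claim.

(b) Divide a table into $\ell_e=\lceil m_e/\Lambda\rceil$ lists according to the key modulo $\ell_e$, and store only the quotient of the key. A record now takes $O(e+\log\Lambda)$ bits. Each list is a chain of pages of $\Lambda$ records. A pool of $2\ell_e$ pages suffices for the table, and pages are allocated by incrementing a counter. Records and pointers take $O(k\log\Lambda+\Lambda^4)=O(k\log\Lambda)$ bits in total.

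Each slot and each list head also stores the scale at which it was last used. It is reset when an update reaches it at a different scale, so appending takes constant time. There are $O(k/\Lambda)$ such stamps of $O(\log W)$ bits each. Considering $W\le k^2$ and $W>k^2$ separately shows that they take $O(k+W)$ bits. □

**Cosine similarity.**

**Theorem 1.** *Consider streams with at most one integer rating of magnitude at most $r$ per user and item.*

*(a) A one-pass algorithm returns an $\varepsilon$-approximation of $\cos(u,v)$ with probability at least $1-\delta$ using $O(\varepsilon^{-2}\lambda\log(1/\delta)+\log(nr))$ bits.*

*(b) For $\delta=1/3$, a one-pass algorithm does so using $O(\varepsilon^{-2}\log\log(1/\varepsilon)+\log(nr))$ bits and constant worst-case time per entry. Given $O(\varepsilon^{-2})$ temporary words at query time, its estimate can be computed in expected time $O(\varepsilon^{-2})$.*

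*Proof.* Choose $k=\Theta(\varepsilon^{-2})$ with $k\ge5760/\varepsilon^2$. For integer ratings, $d_u^+-\log r\le a_i\le d_u^+$, and likewise for $b_i$. We may therefore use
$$\mathcal D=\{t\in\mathbb Z:\ |t|\le\Lambda,\ \ |t-(d_v^+-d_u^+)|\le\log r\}.$$
Let $Q$ be the least power of two that is at least $k(1+2\log\min\{r,k\})$. Then $Q\ge k|\mathcal D|$ and $\log(2Q/k)=O(\lambda)$.

Divide the estimate by $\sqrt{B_uB_v}=\|u\|\|v\|$, clip the result to $[-1,1]$, and keep it to precision $\varepsilon/2$. By Lemma 1 and Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/8+2/64<1/6$.

For (b), use Lemma 2(b). At query time, radix sort the $O(k)$ live records by key. The set of stored items is independent of $h$, so the expected number of matching pairs is $O(k+k^2/Q)=O(k)$.

For (a), take the median of $t=O(\log(1/\delta))$ copies stored as in Lemma 2(a). The copies share the budget and the working space. Following the use of expanders in [5], we take their $O(W)$-bit hash seeds from an expander walk, which is stored in $O(W+t)$ bits.

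Let $f$ map a seed to the failure probability of a copy with that seed. Its mean is below $1/6$, so its average along the walk is at most $1/4$ except with probability $e^{-\Omega(t)}$. Given the walk, the copies fail independently. By Hoeffding's inequality the median fails with probability $e^{-\Omega(t)}$. Each estimate can be computed by nested scans within the stated space. □

**Pearson correlation.**
The algorithm of [16] subtracts the mean at the end, using linearity. We cannot do this, because our sampling probabilities depend on the centered values. Instead we center each rating provisionally and correct it once, after a delay.

Let $x_1,\dots,x_T$ be a user's ratings in order of arrival. Let $\mu_t$ be the mean of the first $t$ of them, and let $V_t=\sum_{\tau\le t}(x_\tau-\mu_t)^2$. Both can be maintained exactly in $O(W)$ bits, and $V_t$ is nondecreasing. We need the following form of Hardy's inequality:
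$$\sum_{p:\,2^p\le t}2^p(\mu_{2^p}-\mu_t)^2\le16V_t.\tag{1}$$
To prove it, let $A_q$ be the 2-norm of the numbers $x_\tau-\mu_t$ with $2^{q-1}<\tau\le2^q$. By Cauchy–Schwarz,
$$2^{p/2}|\mu_{2^p}-\mu_t|\le\sum_{q\le p}2^{-(p-q)/2}A_q.$$
Young's convolution inequality and $\sum_{j\ge0}2^{-j/2}<4$ now give (1).

**Theorem 2.** *For the streams of Theorem 1, a one-pass algorithm returns an $\varepsilon$-approximation of $\rho(u,v)$ with probability at least $2/3$ using*
$$O\big(\varepsilon^{-2}\log\log(1/\varepsilon)+\log(nr)\log\log(nr)\big)$$
*bits. It processes $T$ ratings of a user in total time $O(T+\varepsilon^{-2}+\log n)$.*

*Proof.* Take $k=\Theta(\varepsilon^{-2}+\log n)$ with a large constant. Let $\mathcal D=\{-\Lambda,\dots,\Lambda\}$, and let $Q$ be the least power of two that is at least $k|\mathcal D|$. *Phase* $p$ consists of the positions $2^p\le\tau<2^{p+1}$. There are at most $k$ phases.

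Let $t_p=\min\{2^{p+\Lambda},T\}$. Write $\bar u=u'+u''+u'''$, where the item at position $\tau$ in phase $p$ has the three entries
$$x_\tau-\mu_{2^p},\qquad\mu_{2^p}-\mu_{t_p},\qquad\mu_{t_p}-\mu_T.$$
By (1), $\|u'''\|^2\le16V_T/k$. We ignore $u'''$ and sketch $u'$ and $u''$ separately.

An entry of $u'$ is inserted on arrival. The entries of $u''$ in phase $p$ are inserted at time $t_p$, with those still outstanding inserted at query time. By (1) and the triangle inequality, the entries inserted by time $t$ have norm at most $5\sqrt{V_t}$ for $u'$ and at most $8\sqrt{V_t}$ for $u''$. Thus $64V_t$ is a valid budget for both sketches.

We add the four estimates that make up $(u'+u'')\cdot(v'+v'')$ and divide by $\|\bar u\|\|\bar v\|$. By Lemma 1 and the bounds on $u'''$ and $v'''$, the error is $O(k^{-1/2})$, and hence at most $\varepsilon$, with probability at least $5/6$.

It remains to remember the items until time $t_p$. To insert item $i$ we need only its *token* $(h(i),s(i),z(i),p)$ and the means at the starts of the last $\Lambda+1$ phases. Define
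$$\eta_p(t)=2(\mu_{2^p}-\mu_t)^2/V_t+2/t,$$
with $0/0=0$. For $2^p\le t\le t_p$ we have $t(\mu_t-\mu_{t_p})^2\le V_{t_p}$ and $V_t\le V_{t_p}$. Consequently the entry $x=\mu_{2^p}-\mu_{t_p}$ satisfies $x^2\le\eta_p(t)V_{t_p}$. Update accepts a nonzero $x$ only if $k4^{z(i)}x^2\ge V_{t_p}>0$. We may therefore drop a waiting token during phase $q\ge p$, without changing the sketch, unless
$$k4^{z(i)}\eta_p(2^q)\ge1.\tag{2}$$
We apply this test on arrival and at the start of each later phase.

By (1), the expected number of items passing (2) in phase $q$ is at most $k\sum_{p\le q}2^p\eta_p(2^q)\le36k$. The tests are pairwise independent. By Chebyshev's inequality and a union bound over the phases, there are never more than $100k$ tokens, except with probability $1/100$.

Every token satisfies $z(i)\ge\lfloor p/2\rfloor-\Lambda$, by (2) with $q=p$. Except with probability $1/k$, every item satisfies $z(i)\le\lfloor p/2\rfloor+\Lambda$, by a union bound. We declare failure if either exceptional event occurs for either user. The overall success probability remains above $2/3$.

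Apart from its key, a token can now be encoded by $s(i)$, $z(i)-\lfloor p/2\rfloor$ and $p\bmod(\Lambda+1)$, in $O(\log\Lambda)$ bits. Store the tokens in one table organized as in Lemma 2(b). Including the means, the space is $O(k\log\Lambda+W\Lambda)$. This is within the claimed bound, since $w\log k=O(k+w\log w)$ for $w=\log(nr)$.

Rebuilding the token table at the start of phase $q$ takes time $O(k/\Lambda+\min\{k,2^q\})$. These times sum to $O(T+k)$. □

Taking the median of $O(\log(1/\delta))$ independent copies reduces the failure probability to $\delta$.

### 3.3 Comparison to previous work

The table gives the memory in bits for cosine similarity at constant failure probability, omitting an additive $O(\log(nr))$.

| Method | Memory during the stream |
|---|---|
| Count-Sketch [16] | $O(\varepsilon^{-2}\log(nr))$ |
| Priority sampling [10], hash function not counted | $O(\varepsilon^{-2}\log(nr))$ |
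| Theorem 1(b), constant update time | $O(\varepsilon^{-2}\log\log(1/\varepsilon))$ |
| Theorem 1(a) | $O(\varepsilon^{-2}\lambda)$ |
| Any algorithm, for large $n$ (Theorem 3) | $\Omega(\varepsilon^{-2}\lambda)$ |

Count-Sketch also supports repeated updates to an entry, and priority sampling has a better error bound for small overlaps. We claim neither property.

## 4. A MATCHING LOWER BOUND

Suppose that $u$ rates random items, each carrying a random sign, and that its ratings take $L$ widely separated values. For each value, the final memory state gives every item a posterior bias toward one sign. A state can serve all $L$ values at no extra cost only if the biases for different values reinforce each other on the same items. This requires very weak biases for the numerous small ratings.

We first show that weak biases are expensive to produce in one pass. The phenomenon is related to the coin problem of Braverman, Garg and Woodruff [6], and the idea of adding information over geometric time scales appears in [1, 7]. Unlike in the coin problem, the algorithm here may choose which statistics to remember. We then show that the remaining biases, for different rating values, can reinforce each other only slightly.

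**Posterior biases.**
Let $n'=\lfloor n/2\rfloor$ and use the items $[n']\times\{-1,1\}$. We call the two components of an item its *index* and its *sign*. For $f:[n']\to\mathbb R$, let $\langle f\rangle$ be its average.

Let $X_\tau=(i_\tau,\sigma_\tau)$ be independent uniform items. For a nonempty set $J$ of positions and a random variable $U$, define the random function
$$g_{J,U}(i)=\frac{n'}{|J|}\sum_{\tau\in J}\mathbf E[\sigma_\tau\mathbf 1\{i_\tau=i\}\mid U].$$
Put $\psi(x)=|x|\ln(1+|x|)$, and note that $\min\{x^2,|x|\}\le2\psi(x)$.

**Lemma 3.** $\mathbf E\langle\psi(g_{J,U})\rangle\le4\,\mathbf I(X_J;U)/|J|$.

*Proof.* Average the conditional laws of the $X_\tau$, $\tau\in J$, given $U$. Let $p(i,\sigma)$ be the density of this average with respect to the uniform law. By convexity and independence, its expected divergence from the uniform law is at most
$$\frac1{|J|}\sum_{\tau\in J}\mathbf I(X_\tau;U)\le\frac{\mathbf I(X_J;U)}{|J|}.$$
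This divergence is the average over $(i,\sigma)$ of $\phi(p(i,\sigma)-1)$, where $\phi(y)=(1+y)\ln(1+y)-y$.

We have $\phi\ge\psi/2$. For $y\ge0$ this follows from $\ln(1+y)\ge2y/(2+y)$, and for $-1\le y\le0$ it follows from $\phi(y)\ge y^2/2$. Finally, $g_{J,U}(i)=(p(i,1)-p(i,-1))/2$, so $|p(i,\sigma)-1|\ge|g_{J,U}(i)|$ for at least one of the two signs. □

**Lemma 4.** *Consider a process with at most $2^S$ states that reads $X_1,\dots,X_N$. Its initial state is independent of the items. Each transition depends only on the position, the current state, the current item and fresh independent randomness. Let $M$ be the final state and $g=g_{\{1,\dots,N\},M}$. For every integer $1\le R\le\log N$,*
$$\mathbf E\big\langle g^2\,\mathbf 1\{|g|\le2^{-R}\}\big\rangle\le\frac{128S}{NR}.$$

*Proof.* Cut the stream into $2^R$ consecutive nonempty blocks of length at most $2N/2^R$. Let $M_t$ be the state after block $t$. Extend this Markov chain by $M_t=M_0$ for $t<0$ and $M_t=M$ for $t>2^R$, with empty blocks at those times.

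*Choosing a time scale.* For $\ell\in\{1,2,4,\dots,2^{R-1}\}$, let $J(t,\ell)$ be the set of positions in blocks $t-2\ell+1,\dots,t-\ell$. Put
$$I(t,\ell)=\mathbf I(X_{J(t,\ell)};M_t\mid M_{t-2\ell}).$$
Conditioning on $M_{t-\ell}$ and using the Markov property gives
$$\mathbf H(M_t\mid M_{t-2\ell},X_{J(t,\ell)})\ge\mathbf H(M_t\mid M_{t-\ell}).$$
Hence $I(t,\ell)\le\mathbf H(M_t\mid M_{t-2\ell})-\mathbf H(M_t\mid M_{t-\ell})$. These bounds telescope, so $\sum_\ell I(t,\ell)\le S$ for every $t$.

The set $J(t,\ell)$ is empty unless $1\le t\le2^{R+1}$. By averaging, there are a value of $\ell$ and a residue class $\mathcal T$ modulo $\ell$ such that
$$\sum_{t\in\mathcal T}I(t,\ell)\le\frac{2^{R+1}S}{R\ell}.\tag{3}$$
Fix them, write $J_t=J(t,\ell)$, and omit those $t$ for which $J_t$ is empty. The sets $J_t$, $t\in\mathcal T$, partition the stream, and $|J_t|\le2N\ell/2^R$.

*Decomposing the bias.* Let $g_t=g_{J_t,(M_{t-2\ell},M_t)}$. Given $M_t$, the final state is independent of $(M_{t-2\ell},X_{J_t})$. Therefore
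$$Ng=\sum_{t\in\mathcal T}\mathbf E\big[\,|J_t|g_t\mid M\big].\tag{4}$$
Also, $X_{J_t}$ is independent of $M_{t-2\ell}$. It follows that $\mathbf E[g_t\mid M_{t-2\ell}]=0$ and that $\mathbf I(X_{J_t};M_{t-2\ell},M_t)=I(t,\ell)$.

Split $|J_t|g_t$ into the part where $|g_t|\le1$ and the part where $|g_t|>1$. Subtract from each part its conditional expectation given $M_{t-2\ell}$, and call the results $A_t$ and $B_t$. Then $A_t+B_t=|J_t|g_t$. Centering does not increase a second moment and at most doubles a first absolute moment. Lemma 3 thus gives
$$\mathbf E\langle A_t^2\rangle\le8|J_t|\,I(t,\ell),\qquad\mathbf E\langle|B_t|\rangle\le16\,I(t,\ell).$$

The set $\mathcal T$ splits into two classes modulo $2\ell$. Within each class the $A_t$ are orthogonal. Indeed, $A_t$ has mean zero given all states up to $M_{t-2\ell}$, and these states determine the earlier terms of its class. Using (3), we obtain
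$$\mathbf E\Big\langle\Big(\sum_tA_t\Big)^2\Big\rangle\le\frac{64NS}{R},\qquad\mathbf E\Big\langle\Big|\sum_tB_t\Big|\Big\rangle\le\frac{32\cdot2^RS}{R}.$$

Let $f=g\,\mathbf 1\{|g|\le2^{-R}\}$, which is determined by $M$. Put $x=\mathbf E\langle f^2\rangle=\mathbf E\langle fg\rangle$ and $\alpha=S/(NR)$. By (4) and Cauchy–Schwarz,
$$x=\frac1N\,\mathbf E\Big\langle f\sum_t(A_t+B_t)\Big\rangle\le8\sqrt{\alpha x}+32\alpha\le\frac x2+64\alpha.$$
Hence $x\le128\alpha$. □

**The hard instances.**
Set
$$L=\Big\lfloor\big(\log\min\{2r,\tfrac1{16\varepsilon}\}\big)^{1/3}\Big\rfloor,\qquad R=L^2,\qquad\gamma=2^R.$$
Then $L\ge1$, $\gamma^{L-1}\le r$, $16\varepsilon\gamma^L\le1$ and $\ln(1+\sqrt L)=\Omega(\lambda)$. Let $m=KL$ be the least multiple of $L$ that is at least $\varepsilon^{-2}\ln(40/\delta)$. For $\beta\in\{0,16\varepsilon\}$ we define a distribution $P_\beta$ on streams.

The ratings of $u$ come first. For $j=1,\dots,L$, *class* $j$ has $K\gamma^{2j}$ positions. Each holds an independent uniform item with rating $\gamma^{L-j}$. Since $\gamma^2\ge2L$, every class has at least $2m$ positions.

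Next, $v$ gives rating 1 to items $(F_a,Y_a)$, $a=1,\dots,m$. To generate them, draw independent labels $j_a$. A label is $0$ with probability $1/2$ and is otherwise uniform in $\{1,\dots,L\}$.

- If $j_a=0$, the item is fresh and uniform.
- If $j_a>0$, choose a position $\tau$ of class $j_a$, uniformly without replacement. Put $(F_a,Y_a)=(i_\tau,\sigma_\tau\xi_a)$, where the sign $\xi_a$ is drawn with fresh randomness and has mean $\beta\gamma^{j_a}$.

An item may be repeated by accident. We extend the algorithm's transitions arbitrarily to such streams and condition them away in the proof of Theorem 3. Write $F=(F_a)_a$ and $Y=(Y_a)_a$.

**Lemma 5.** *Let $M$ be the state of a deterministic $S$-bit algorithm after the ratings of $u$. Under $P_\beta$,*
$$m\ln2-\mathbf H(Y\mid M,F)\le\frac{516\beta^2S}{\ln(1+\sqrt L)}.$$

*Proof.* For each $a$, let $O_a$ record the following for all $b\ne a$: the label $j_b$, the pair $(F_b,Y_b)$, and, if $j_b>0$, the chosen position and the item of $u$ there. A sign with mean $\theta$ has entropy at least $\ln2-\theta^2$. By the chain rule, and since conditioning reduces entropy,
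$$m\ln2-\mathbf H(Y\mid M,F)\le\sum_{a=1}^m\mathbf E\big[\mathbf E[Y_a\mid M,F_a,O_a]^2\big].\tag{5}$$

Fix $a$ and condition on a value of $O_a$ from now on. Let $J_j$ be the set of unrevealed positions in class $j$, so that $|J_j|\ge K\gamma^{2j}/2\ge2^R$. The items in these positions are independent and uniform. Independently of them, $j_a$ has its original distribution, and if $j_a>0$ the chosen position is uniform in $J_{j_a}$.

Let $g_j=g_{J_j,M}$. The classes are independent, so $\sum_j\mathbf I(X_{J_j};M)\le S$. Lemma 3 gives
$$\sum_j\gamma^{2j}\,\mathbf E\langle\psi(g_j)\rangle\le\frac{8S}{K}.\tag{6}$$
Lemma 4 applies to each $J_j$ separately. The revealed items are built into the transitions, and the unrevealed items of the other classes serve as independent randomness. Thus
$$\gamma^{2j}\,\mathbf E\big\langle g_j^2\,\mathbf 1\{|g_j|\le1/\gamma\}\big\rangle\le\frac{256S}{KL^2}.\tag{7}$$

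Given $M$, the index at a uniform position of $J_j$ equals $i$ with probability at least $|g_j(i)|/n'$. By the definition of $P_\beta$,
$$n'\Pr[F_a=i\mid M]\ge\frac{L+\sum_j|g_j(i)|}{2L},\qquad n'\,\mathbf E[Y_a\mathbf 1\{F_a=i\}\mid M]=\frac\beta{2L}\sum_j\gamma^jg_j(i).$$
The $a$-th term of (5), conditioned on $O_a$, is therefore at most $\beta^2\Phi/(2L)$, where
$$\Phi=\mathbf E\left\langle\frac{(\sum_j\gamma^jg_j)^2}{L+\sum_j|g_j|}\right\rangle.$$

Split $g_j=w_j+x_j+y_j$ according to whether $|g_j|$ lies in $[0,1/\gamma]$, in $(1/\gamma,\sqrt L]$ or in $(\sqrt L,\infty)$. We substitute each part for $g_j$ in the numerator of $\Phi$, keeping the denominator unchanged.

*Weak biases.* By Cauchy–Schwarz, $(\sum_j\gamma^jw_j)^2/L\le\sum_j\gamma^{2j}w_j^2$. By (7), this part contributes at most $256S/(KL)$.

*Intermediate biases.* We have $\sum_{j'<j}\gamma^{j'}|x_{j'}|\le2\sqrt L\,\gamma^{j-1}$. The range of $x_j$ gives $|x_j|/\gamma\le2\psi(x_j)$ and $x_j^2\le2\sqrt L\,\psi(x_j)$. Hence
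$$\Big(\sum_j\gamma^jx_j\Big)^2\le\sum_j\gamma^{2j}\Big(x_j^2+\frac{4\sqrt L\,|x_j|}{\gamma}\Big)\le10\sqrt L\sum_j\gamma^{2j}\psi(g_j).$$
The denominator is at least $L$. By (6), this part contributes at most $80S/(K\sqrt L)$.

*Strong biases.* By Cauchy–Schwarz,
$$\frac{(\sum_j\gamma^jy_j)^2}{L+\sum_j|g_j|}\le\sum_j\gamma^{2j}|y_j|\le\frac{\sum_j\gamma^{2j}\psi(g_j)}{\ln(1+\sqrt L)}.$$
By (6), this part contributes at most $8S/(K\ln(1+\sqrt L))$.

The quantity $\Phi$ is at most three times the sum of these contributions. Since $\ln(1+\sqrt L)\le\sqrt L\le L$, we get $\Phi\le1032S/(K\ln(1+\sqrt L))$. Summing the $m=KL$ terms of (5) proves the lemma. □

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for $\varepsilon\le1/32$, $\delta\le1/3$ and $n\ge C\varepsilon^{-8}\log^2(1/\delta)$. Every one-pass algorithm that returns an $\varepsilon$-approximation of $\cos(u,v)$ with probability at least $1-\delta$, for ratings in $\{1,\dots,r\}$, needs*
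$$\Omega\big(\varepsilon^{-2}\lambda\log(1/\delta)\big)$$
*bits. This holds even if the two users share their memory and the algorithm has free access to a random string. For $r\ge3$ the same bound holds for $\rho(u,v)$.*

*Proof.* Let $\omega$ be the random string and $S$ the number of bits. Let $\mathcal E$ be the event that the indices drawn for $u$ and the fresh indices drawn for $v$ are all distinct. There are at most $2K\gamma^{2L}+m=O(\varepsilon^{-4}\log(1/\delta))$ such indices. For large $C$ we thus have $\Pr[\mathcal E]\ge0.999$.

On $\mathcal E$ the stream is legal, $\|u\|=\gamma^L\sqrt m$ and $\|v\|=\sqrt m$. Hence
$$\cos(u,v)=\frac1m\sum_{a=1}^m\gamma^{-j_a}\,\mathbf 1\{j_a>0,\ \xi_a=1\}.$$
Before conditioning on $\mathcal E$, the summands are independent and lie in $[0,1]$. Their mean is $\kappa+\beta/4$, where $\kappa=\frac1{4L}\sum_{j=1}^L\gamma^{-j}$. By Hoeffding's inequality, their average deviates from its mean by $\varepsilon$ or more with probability at most $\delta/20$.

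Comparing the output with $\kappa+2\varepsilon$ therefore distinguishes $P_0(\cdot\mid\mathcal E)$ from $P_{16\varepsilon}(\cdot\mid\mathcal E)$. Under either law the error probability is at most $\delta'=1.1\delta$. The output is a function of $(\omega,M,F,Y)$. Let $D$ be the divergence of the law of this tuple under $P_{16\varepsilon}(\cdot\mid\mathcal E)$ from its law under $P_0(\cdot\mid\mathcal E)$. By data processing,
$$D\ge(1-2\delta')\ln\frac{1-\delta'}{\delta'}\ge\frac18\ln\frac1\delta.$$

The law of $(\omega,M,F,\mathbf 1_{\mathcal E})$ does not depend on $\beta$. Under $P_0$, the vector $Y$ is uniform and independent of these variables. Thus $D=m\ln2-\mathbf H(Y\mid\omega,M,F,\mathcal E)$, with entropies taken under $P_{16\varepsilon}$. It follows that
$$\Pr[\mathcal E]\,D\le m\ln2-\mathbf H(Y\mid\omega,M,F,\mathbf 1_{\mathcal E})\le m\ln2-\mathbf H(Y\mid\omega,M,F)+\mathbf H(\mathbf 1_{\mathcal E}).$$
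Here $\mathbf H(\mathbf 1_{\mathcal E})\le0.008$. Applying Lemma 5 for each $\omega$ gives
$$\frac1{10}\ln\frac1\delta\le\frac{516(16\varepsilon)^2S}{\ln(1+\sqrt L)},$$
which is the claimed bound for cosine similarity.

For Pearson correlation, take a cosine instance on $\lfloor n/2\rfloor$ items with ratings at most $r'=\lfloor(r-1)/2\rfloor$. Replace each rating $x$ by the ratings $r'+1+x$ and $r'+1-x$ on two copies of its item. Both users then have mean rating $r'+1$, and their centered vectors are $(u,-u)$ and $(v,-v)$. Their Pearson correlation is $\cos(u,v)$. □

**Corollary 1.** *Under the assumptions of Theorem 3, let $r\le n^{O(1)}$ and count stored random bits. Then the one-pass space complexity of cosine similarity is*
$$\Theta\big(\varepsilon^{-2}\lambda\log(1/\delta)+\log n\big).$$

*Proof.* By Theorems 1(a) and 3, only the lower bound $\Omega(\log n)$ remains. We use the argument of [3]. There are $2^{\Omega(n)}$ subsets of $[n]$ of a common size such that any two share at most half of their elements. For two indicator vectors from this family, the cosine is 1 if they are equal and at most $1/2$ otherwise. An algorithm therefore gives a private-coin protocol for equality on $\Omega(n)$-bit strings, and every such protocol needs $\Omega(\log n)$ bits. □

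## 5. CONCLUSIONS

When each entry arrives once and the number of items is large, the weights increase the leading term in the memory for cosine similarity by a factor of $\Theta(\log\log(4+\min\{r,1/\varepsilon\}))$. Finished sketches do not pay this factor, so it is a cost of processing the ratings in one pass. The lower bound also applies to the time-constrained measures of [16], by giving all ratings the same timestamp.

Some gaps remain. Our constant-time implementation pays $\log\log(1/\varepsilon)$ rather than $\lambda$, which matters when $r$ is very small compared with $1/\varepsilon$. The Pearson algorithm has the same gap and a larger additive term. Finally, we have not optimized the constants or the requirement on $n$ in Theorem 3, and we have not evaluated the algorithms experimentally.
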